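# On the Frequency of Saddle Points in Nonconvex Robust Optimization with Application to Elastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a nonconvex robust problem has the same minimum value as the nominal problem at a single parameter vector in its uncertainty set. For elastic models with $m$ parameters and one-sided penalties, this occurs for at least the fraction $(1-\delta/R)^m$ of the uncertainty sets of radius $\delta$ centered in a ball of radius $R$, for every compact feasible set. We find the best possible bound under every log-concave distribution of the center, and we also treat two-sided and nonlinear penalties. For objective functions that are concave in the parameters and a normally distributed center, the number of contingency plans needed for full adaptivity obeys a sharp Poisson-type bound, with a Gaussian width replacing the dimension in the known worst-case bound.

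**Keywords:** robustness, nonconvex optimization, minimax theorem, elastic programming, finite adaptability.

## 1 Introduction

An analyst with a working mixed-integer model can change its data and run it again far more easily than she can build its robust counterpart. Royset [17] therefore estimates the minimum value of a robust problem from one solution of the nominal problem. In two of his three applications, the benchmark for this estimate is itself obtained from the nominal model, because monotonicity reveals the worst parameter values in advance. Usually, however, the harmful direction of a perturbation depends on the decision, and minimax theorems such as [18] do not apply when the feasible set is nonconvex. This leads to the question:

> How often is a nonconvex robust problem merely the nominal problem with different data?

For a feasible set $X$, an objective function $f$, and an uncertainty set $U(u,\delta)$ with center $u$ and radius $\delta$, we ask for how many centers
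$$
\min_{x\in X}\max_{v\in U(u,\delta)} f(v,x)=\max_{v\in U(u,\delta)}\min_{x\in X} f(v,x).
$$
When equality holds, nominal minimum values determine the price of robustness without error. Moreover, neither randomizing the decision nor postponing it until the parameters are known improves the worst case.

We answer the question with a sharp volume inequality. It holds at a fixed radius, and its constant does not depend on the dimension or shape of $X$. A companion inequality describes the remaining centers by counting the decisions that must be prepared to close the gap.

Known conditions for equality under constraintwise uncertainty rely on convexity [3, 13]. Ostrovskii, Barazandeh, and Razaviyayn [15] exploit a small uncertainty set in nonconvex problems, but they seek approximate stationary points. Averaging over the center follows smoothed analysis [19], and Gancarova and Todd [8] use random data to quantify the loss from a misspecified linear objective on any compact set. Closest to our first theorem are results for linear objectives on subsets of $\{0,1\}^n$, which show that a nominal minimizer is likely to remain optimal under all small perturbations [1, 7]. Friedlander [7] expresses this event as a disjoint union of translated cones, and our proof also packs displaced regions of optimality. Such stability implies the equality above, but it can have probability zero for other feasible sets, a sphere for example. We do not need it.

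For concave dependence on $m$ parameters, $m+1$ prepared decisions always suffice, and this is essentially tight. This is due to [5, 9] in the linear case and to Kurtz [12] in general. For a Euclidean ball whose center has normal noise of size $\sigma$, we reduce the number to $1+\delta\sqrt m/\sigma$ on average.

Section 2 states the results. Section 3 applies them to elastic planning models, hard constraints, and the estimate in [17]. Section 4 contains the proofs.

## 2 Exactness Analysis

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, and
$$
f(v,x)=f_0(x)+\sum_{k=1}^s f_k(v^k,x),\qquad v=(v^1,\dots,v^s)\in\mathbb R^m,
$$
where $f_0:X\to\mathbb R$ and $f_k:\mathbb R^{m_k}\times X\to\mathbb R$ are continuous. In [17], each $f_k$ is the maximum of finitely many smooth functions. Given $\delta>0$ and norms $\|\cdot\|_{(k)}$ with duals $\|\cdot\|^*_{(k)}$, let
$$
K_k=\{d\in\mathbb R^{m_k}\mid \|d\|_{(k)}\le\delta\},\qquad K=K_1\times\dots\times K_s,\qquad U(u,\delta)=u+K.
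$$
The robust and nominal *min-value functions* are the continuous functions
$$
p(u,\delta)=\min_{x\in X}\max_{v\in u+K}f(v,x),\qquad V(v)=p(v,0)=\min_{x\in X}f(v,x).
$$

We always have $p(u,\delta)\ge V(v)$ for $v\in u+K$. If equality holds for such a $v$, we call the center $u$ *exact* and $v$ a *design scenario*. Any robust minimizer $x^\star$ then satisfies $V(v)\le f(v,x^\star)\le p(u,\delta)=V(v)$. Hence $x^\star$ solves the nominal problem at $v$, and $v$ is a worst case for $x^\star$.

Let $E$ be the closed set of exact centers, and let $E(A)$ consist of those with a design scenario in $A$. We write $\operatorname{vol}$ for Lebesgue measure and take all probability densities to be upper semicontinuous. The *overlap* of a density $\rho$ is
$$
\Omega(\rho)=\int\underline\rho(v)\,dv,\qquad\text{where }\ \underline\rho(v)=\inf_{d\in K}\rho(v-d).
$$
This is the Doeblin coefficient of the translates of $\rho$. Overlaps of translates are also used to analyze perturbed optimization problems in [11].

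**2.1 Assumption** (penalties). For each $k$ there is $\theta_k\in(0,1]$ such that, for each $x\in X$, the function $\varphi=f_k(\cdot,x)$ is of one of the following types. The type and its data may depend on $x$.

(a) $\varphi$ is quasiconcave.

(b) $\varphi=h(\langle a,\cdot\rangle)$, where $h$ is continuous, nonincreasing on $(-\infty,\beta]$, and nondecreasing on $[\alpha,\infty)$, with $\alpha<\beta$ and $1-2\delta\|a\|^*_{(k)}/(\beta-\alpha)\ge\theta_k$.

(c) $\|\cdot\|_{(k)}=\|\cdot\|_2$ and $\varphi=h\circ g$, where $h$ is continuous and nondecreasing, $g$ is continuously differentiable with nonvanishing gradient, and $\nabla g/\|\nabla g\|_2$ is $\kappa$-Lipschitz, with $\kappa\delta<1$ and $(1-\kappa\delta)^{m_k}\ge\theta_k$.

Type (a) permits $\theta_k=1$. It includes every monotone function of an affine expression in $v^k$, such as the elastic penalty $\max\{0,\langle v^k,a_k(x)\rangle-b_k(x)\}$. A sum of such terms need not be quasiconcave. Type (b) is a two-sided penalty with tolerance interval $[\alpha,\beta]$. Type (c) penalizes a nonlinear inequality.

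**2.2 Theorem** (exactness). *Suppose that Assumption 2.1 holds and let $\theta=\theta_1\cdots\theta_s$. Then*
$$
\operatorname{vol}E(A)\ge\theta\operatorname{vol}A\quad\text{for every compact }A\subset\mathbb R^m.
$$
*If the center $u$ has density $\rho$, then $\operatorname{prob}\{u\in E\}\ge\theta\,\Omega(\rho)$.*

**2.3 Theorem** (sharpness). *For any norms, any $\delta>0$, and any log-concave density $\rho$, the infimum of $\operatorname{prob}\{u\in E\}$ over all models with penalties of type (a) equals $\Omega(\rho)$. The infimum is the same over models with finite $X\subset\mathbb R^m$ and $f(v,x)=f_0(x)+\langle v,x\rangle$.*

The factor in (b) is also best possible. Take $m=1$, $\ell>2\delta$, a positive integer multiple $R$ of $\ell$, and
$$
X=\ell\mathbb Z\cap[-R,R],\qquad f(v,x)=\max\{0,|v-x|-\ell/2\}.
$$
A center in $[-R,R]$ is exact if and only if it lies within $\ell/2-\delta$ of $X$. These centers make up the fraction $1-2\delta/\ell$ of the interval, while the overlap of the uniform density tends to one as $R\to\infty$.

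Some assumption on the penalties is unavoidable. If $f(v,x)=|v-x|$ and $X=[-R-\delta,R+\delta]$, then no center in $[-R,R]$ is exact.

At a center that is not exact, one may prepare several decisions and select among them after $v$ is revealed. Suppose that the first $n_1\ge0$ components of $x$ must be fixed beforehand. Let $X_j$ be the set of $j$-tuples of points in $X$ that agree in these components, and define
$$
p_j(u)=\min_{(x_1,\dots,x_j)\in X_j}\ \max_{v\in u+K}\ \min_{i\le j}f(v,x_i),\qquad p_\infty(u)=\inf_jp_j(u).
$$
Thus $p_\infty$ is the value of the fully adaptive two-stage problem. The *number of plans* $N(u)$ is the smallest $j$ with $p_j(u)=p_\infty(u)$. If $n_1=0$, compactness gives $p_\infty(u)=\max_{u+K}V$, so $N(u)=1$ if and only if $u$ is exact.

For $\sigma>0$ and a standard normal vector $Z$ in $\mathbb R^m$, let
$$
\omega=\sigma^{-1}\,\mathbb E\max_{d\in K}\langle Z,d\rangle .
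$$
When all the norms are Euclidean, $\omega\le(\delta/\sigma)\sum_k\sqrt{m_k}$.

**2.4 Theorem** (number of plans). *Let $K$ be any nonempty compact convex set and let $f:\mathbb R^m\times X\to\mathbb R$ be any continuous function that is concave in its first argument. For every compact $A\subset\mathbb R^m$ and $t\ge0$,*
$$
\int_A(1+t)^{N(u)-1}\,du\le\operatorname{vol}(A-tK),\tag{2.1}
$$
*where $A-tK=\{u-td\mid u\in A,\ d\in K\}$. If $u$ is normal with any mean and covariance $\sigma^2I$, then*
$$
\mathbb E\,(1+t)^{N(u)-1}\le e^{t\omega}\qquad\text{and}\qquad \mathbb E\,N(u)\le1+\omega.\tag{2.2}
$$
*Equality occurs in (2.1) for a model in every dimension. For no value of $\omega$ can the right-hand sides in (2.2) be lowered.*

The first bound in (2.2) is the generating function of a Poisson variable with mean $\omega$. Markov's inequality gives
$$
\operatorname{prob}\{N(u)>j\}\le e^{-\omega}(e\omega/j)^j\quad\text{for integers } j\ge\omega>0.
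$$
For a Euclidean ball with $\delta=\sigma$ and $m=10{,}000$, at most $101$ plans are needed on average, whereas the worst-case bound is $10{,}001$.

The next corollary makes Theorem 2.2 explicit. Its last part concerns a fixed center and a varying radius, which is the setting of the computations in [17].

**2.5 Corollary** (frequency of exact centers). *Suppose that Assumption 2.1 holds.*

*(i) If $u$ is uniform on $U(\bar u,R)$ with $R>\delta$, then $\operatorname{prob}\{u\in E\}\ge\theta(1-\delta/R)^m$.*

*(ii) If $u$ is normal with covariance $\sigma^2I$, then $\operatorname{prob}\{u\in E\}\ge\theta(1-\omega)$.*

*(iii) If all penalties are of type (a) and $\gamma\in(0,2)$, then for almost every $u$ the radii in $(0,r)$ at which $u$ is not exact have measure $o(r^\gamma)$ as $r\searrow0$.*

In (i) and (ii), $R$ and $\sigma$ describe how the nominal data vary from one instance to the next. The bounds are informative when $m\delta/R$ or $\omega$ is small. By Theorem 2.3, a restriction of this kind is necessary.

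## 3 Applications

### 3.1 Elastic Planning Models

Let $x$ encode the routes and schedules of a fleet, subject to arbitrary combinatorial restrictions, and let $v^k\in\mathbb R^2$ be the current in sea area $k$. Model the delay in that area by $\langle v^k,a_k(x)\rangle$ and charge for any excess over an allowance $b_k(x)$. The adverse current depends on the route, so it cannot be specified in advance. Nevertheless, the penalties are of type (a).

Suppose that there are five areas, the forecasts are independent and uniform on discs of radius 2 knots, and $\delta=0.05$ knots. With probability at least $0.975^{10}>0.77$, every robust schedule is a nominally optimal schedule for one current field in the uncertainty set. This holds for any number of ships.

The search and missile models in [17] also have penalties of type (a). Its investment model has penalties of type (b) for small radii. That model has 3,000 parameters, however, and our bound is not informative at the radii used there.

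### 3.2 Hard Constraints

For continuous $a_k$ and $b_k$, let $\hat V(v)$ be the minimum value of
$$
\operatorname*{minimize}_{x\in X}\ f_0(x)\quad\text{subject to}\quad\langle v^k,a_k(x)\rangle\le b_k(x),\quad k=1,\dots,s.
$$
Let $\hat p(u)$ be the minimum value when the constraints are imposed for all $v\in u+K$. Infeasible problems have value $\infty$. For bounded linear programs, $\hat p(u)=\sup_{u+K}\hat V$ by [3]. Integer variables destroy this identity, but only at a limited set of centers.

**3.1 Corollary** (hard constraints). *If $u$ has density $\rho$, then $\hat p(u)=\sup_{u+K}\hat V$ with probability at least $\Omega(\rho)$.*

For $X=\{-1,1\}$, $f_0=0$, and the constraint $vx\le0$, the identity fails precisely when $|u|<\delta$. This attains the bound for $u$ uniform on $[-R,R]$.

### 3.3 Repeated Nominal Solves

Theorem 2.2 does not say how to find a design scenario. For linear costs and a Euclidean ball, it nevertheless implies that a simple iteration works. Let $s=1$, let the norm be Euclidean, and let $f(v,x)=f_0(x)+\langle v,a(x)\rangle$, with $a$ continuous and nonzero on $X$. The robust objective function is $G(x)=f(u,x)+\delta\|a(x)\|_2$. Starting from $v_0=u$, compute
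$$
x_j\in\operatorname*{argmin}_{x\in X}f(v_j,x),\qquad v_{j+1}=u+\delta\,a(x_j)/\|a(x_j)\|_2 .
$$
Each step gives the bracket $V(v_j)\le p(u,\delta)\le G(x_j)$. The first upper bound, $G(x_0)$, is the estimate in [17].

**3.2 Corollary** (repeated solves). *Let $u$ be normal with covariance $\sigma^2I$ and let $\lambda\in(0,1)$. With probability at least $1-(1+1/\lambda)^2\delta\sqrt m/\sigma$, every such sequence satisfies*
$$
G(x_j)-V(v_j)\le\lambda^{2j}\,\delta\,\|a(x_j)\|_2,\qquad j=0,1,2,\dots
$$

On this event, $O(\log(1/\varepsilon))$ nominal solves produce a feasible, globally $\varepsilon$-optimal robust decision together with a certificate. General methods based on nominal solves either use convexity [2] or return a randomized decision [6]. In the worst case, exact solution requires exponentially many solves [4].

## 4 Proofs

**Proof of Theorem 2.2.** A *$\theta$-map* for a continuous $\psi:\mathbb R^m\to\mathbb R$ is a homeomorphism $T$ of $\mathbb R^m$ such that
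$$
v\in\operatorname*{argmax}_{T(v)+K}\psi\ \text{ for all }v,\qquad \operatorname{vol}T(B)\ge\theta\operatorname{vol}B\ \text{ for all Borel sets }B.
$$
We use the same term on $\mathbb R^{m_k}$, with $K_k$ in place of $K$.

*Step 1: single blocks.* A nondecreasing continuous function of $\langle a,\cdot\rangle$ has the $1$-map $T(v)=v-d$, where $d$ maximizes $\langle a,\cdot\rangle$ over $K_k$.

For type (b), take the same $d$ and put $\eta=\langle a,d\rangle=\delta\|a\|^*_{(k)}$, so that $2\eta<\beta-\alpha$. Let $\chi$ equal $-1$ on $(-\infty,\alpha]$, equal $1$ on $[\beta,\infty)$, and be affine on $[\alpha,\beta]$. Set
$$
T(v)=v-\chi(\xi)d,\qquad \xi=\langle a,v\rangle .
$$
Since $\langle a,T(v)\rangle=\xi-\eta\chi(\xi)$ is an increasing homeomorphism in $\xi$, the map $T$ is a homeomorphism. It is piecewise affine with determinants $1$ and $1-2\eta/(\beta-\alpha)$, both at least $\theta_k$. The range of $\langle a,\cdot\rangle$ over $T(v)+K_k$ is

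- $[\xi-2\eta,\xi]\subset[\alpha,\infty)$ if $\xi\ge\beta$;
- $[\xi,\xi+2\eta]\subset(-\infty,\beta]$ if $\xi\le\alpha$;
- a subset of $[\alpha,\beta]$, where $h$ is constant, otherwise.

In each case $v$ is a maximizer, so $T$ is a $\theta_k$-map.

For type (c), set $T(v)=v-\delta\nabla g(v)/\|\nabla g(v)\|_2$. By the contraction principle, $T$ is a homeomorphism whose inverse is $(1-\kappa\delta)^{-1}$-Lipschitz. This gives the volume condition. Because $\nabla g$ does not vanish, a maximizer $v'$ of $g$ over the ball $T(v)+K_k$ lies on the boundary and has $\nabla g(v')$ as an outward normal. Hence $T(v')=T(v)$ and $v'=v$. Thus $v$ maximizes $g$, and therefore $h\circ g$, over the ball.

If each $\psi^k$ has a $\theta_k$-map $T^k$, then $v\mapsto(T^1(v^1),\dots,T^s(v^s))$ is a $\theta$-map for any constant plus $\sum_k\psi^k(v^k)$. The volume condition follows from Fubini's theorem, applied to one block at a time.

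*Step 2: finitely many majorants.* Let $A$ be nonempty and compact, and choose compact convex sets $D_k$ with $A+2K\subset D=D_1\times\dots\times D_s$. Fix $\varepsilon>0$, a point $w\in A$, and $x\in X$ with $f(w,x)=V(w)$.

Suppose that $\varphi=f_k(\cdot,x)$ is of type (a). The set $S=\{v\in D_k\mid\varphi(v)\ge\varphi(w^k)+\varepsilon\}$ is compact and convex and does not contain $w^k$. Strict separation and scaling give a vector $a$ with $\langle a,v-w^k\rangle\ge\max_{D_k}\varphi-\varphi(w^k)$ for all $v\in S$; take $a=0$ if $S$ is empty. Then
$$
\psi^k(v)=\varphi(w^k)+\varepsilon+\max\{0,\langle a,v-w^k\rangle\}
$$
majorizes $\varphi$ on $D_k$. For the other types, let $\psi^k=\varphi$.

By Step 1, $\psi(v)=f_0(x)+\sum_k\psi^k(v^k)$ has a $\theta$-map. It majorizes $f(\cdot,x)$ on $D$, and $\psi(w)\le V(w)+s\varepsilon$. By continuity and compactness, finitely many such functions $\psi_1,\dots,\psi_J$, with $\theta$-maps $T_j$ and decisions $x_j$, satisfy
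$$
\min_j\psi_j\le V+(s+1)\varepsilon\quad\text{on }A.
$$

*Step 3: packing.* Let $C_j$ be the set of $v\in A$ for which $j$ is the smallest index minimizing $\psi_j(v)$. These Borel sets partition $A$.

Their images $T_j(C_j)$ are pairwise disjoint, by the classical interchange argument for saddle points. Indeed, suppose that $u=T_i(v)=T_j(v')$ with $v\in C_i$, $v'\in C_j$, and $i<j$. Both $v$ and $v'$ lie in $u+K$, where they maximize $\psi_i$ and $\psi_j$, respectively. This gives the contradiction
$$
\psi_i(v)\le\psi_j(v)\le\psi_j(v')<\psi_i(v')\le\psi_i(v).
$$
Consequently, $\bigcup_jT_j(C_j)$ has volume at least $\theta\operatorname{vol}A$.

If $u=T_j(v)$ with $v\in C_j$, then $u+K\subset D$ and
$$
p(u,\delta)\le\max_{u+K}f(\cdot,x_j)\le\max_{u+K}\psi_j=\psi_j(v)\le V(v)+(s+1)\varepsilon .
$$
The compact set
$$
\{u\mid p(u,\delta)\le V(v)+(s+1)\varepsilon\ \text{ for some }v\in A\cap(u+K)\}
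$$
therefore has volume at least $\theta\operatorname{vol}A$. As $\varepsilon\searrow0$, these sets decrease to $E(A)$. This proves the first assertion.

*Step 4: densities.* The function $\underline\rho$ is upper semicontinuous. For $r>0$ and compact $A\subset\{\underline\rho\ge r\}$, we have $E(A)\subset E\cap\{\rho\ge r\}$. Hence
$$
\operatorname{vol}(E\cap\{\rho\ge r\})\ge\theta\operatorname{vol}\{\underline\rho\ge r\}.
$$
Integration over $r$ gives the second assertion. ∎

**Proof of Theorem 2.3.** Theorem 2.2 gives the lower bound. For the upper bound, first let $\rho=e^{-\phi}$, not necessarily normalized, where $\phi$ is finite, convex, and differentiable, and $\phi\ge c_1\|\cdot\|_2-c_2$ with $c_1>0$. The function
$$
\Lambda(v)=\log\underline\rho(v)=-\max_{d\in K}\phi(v-d)
$$
is finite and concave. Suppose that it is differentiable at $v$, and let $\bar d$ attain the maximum. Since $\Lambda\le-\phi(\cdot-\bar d)$ with equality at $v$, we have $\nabla\Lambda(v)=-\nabla\phi(v-\bar d)$. Convexity gives $\phi(v-d)\ge\phi(v-\bar d)+\langle\nabla\Lambda(v),d-\bar d\rangle$. Therefore,
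$$
\rho(v-d)=\underline\rho(v)\quad\text{for every }d\in\operatorname*{argmax}_K\langle\nabla\Lambda(v),\cdot\rangle.\tag{4.1}
$$

For almost every $x\in\mathbb R^m$, the function $\langle x,\cdot\rangle$ has a unique maximizer $d_x$ over $K$, because the support function of $K$ is differentiable almost everywhere. Take finitely many supporting affine functions of $\Lambda$ and perturb their slopes slightly. In this way we obtain finite sets $X^\nu$ of such points $x$, and functions $f_0^\nu$, for which
$$
V^\nu(v)=\min_{x\in X^\nu}f_0^\nu(x)+\langle v,x\rangle\to\Lambda(v)\quad\text{for all }v.
$$
Let $C_x^\nu$ be the set on which $x$ attains this minimum. These sets overlap only within hyperplanes, so for almost every $v$ the minimizer $x^\nu(v)$ is unique for all $\nu$.

Let $E^\nu$ be the set of exact centers of model $\nu$. If $u\in E^\nu$ has robust minimizer $x$, its design scenario must be $u+d_x$ and must lie in $C_x^\nu$. Thus
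$$
\int_{E^\nu}\rho\le\sum_{x\in X^\nu}\int_{C_x^\nu}\rho(v-d_x)\,dv=\int\rho\big(v-d_{x^\nu(v)}\big)\,dv.
$$
When finite convex functions converge pointwise to a finite limit, their subgradients converge wherever the limit is differentiable [16, Theorem 24.5]. Hence $x^\nu(v)\to\nabla\Lambda(v)$ almost everywhere, and every cluster point of $d_{x^\nu(v)}$ is a maximizer as in (4.1). By dominated convergence, the last integral tends to $\Omega(\rho)$.

For a general log-concave density, $\phi=-\log\rho$ is proper, lower semicontinuous, and convex. Integrability gives a bound $\phi\ge c_1\|\cdot\|_2-c_2$ with $c_1>0$. The Moreau envelopes
$$
\phi_j(v)=\min_w\phi(w)+j\|v-w\|_2^2,\qquad j=1,2,\dots,
$$
are finite, convex, and differentiable. They are at least $c_1\|\cdot\|_2-c_2-c_1^2/4$ and increase to $\phi$. Thus $\rho_j=e^{-\phi_j}$ decreases to $\rho$. Interchanging two infima and using dominated convergence shows that $\Omega(\rho_j)\to\Omega(\rho)$. Since $\int_E\rho\le\int_E\rho_j$, the first case completes the proof. ∎

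**Proof of Theorem 2.4.** *Step 1: cells of a polyhedral model.* Suppose that $K$ is a polytope and that the decisions correspond to finitely many affine functions of $v$. Divide them into groups $y=1,\dots,Y$ according to their first $n_1$ components. Let $V_y$ be the minimum of the functions in group $y$. For $\tau\ge1$, define
$$
W_y^\tau(z)=\max_{z+\tau K}V_y,
$$
and let $y_\tau(z)$ be the smallest index minimizing $W_y^\tau(z)$. Then $p_\infty=\min_yW_y^1$. We use a decomposition of the kind familiar from mixed subdivisions [10].

By linear programming duality, $W_y^\tau(z)$ is the minimum of $\max_{z+\tau K}\psi$ over all convex combinations $\psi$ of the functions in group $y$. For each vertex of $K$, the weights for which that vertex maximizes $\langle\nabla\psi,\cdot\rangle$ form a polytope. On this polytope, $\max_{z+\tau K}\psi$ is linear in the weights. The minimum is therefore attained in a finite set $\Psi_y$ of combinations that is independent of $z$ and $\tau$.

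For $\psi\in\Psi_y$, define the polyhedra
$$
C_\psi=\{v\mid\psi(v)=V_y(v)\},\qquad F_\psi=\operatorname*{argmax}_K\langle\nabla\psi,\cdot\rangle .
$$
We claim that
$$
z\in C_\psi-\tau F_\psi\iff W_y^\tau(z)=\psi(z)+\tau\max_K\langle\nabla\psi,\cdot\rangle.\tag{4.2}
$$
For $v\in z+\tau K$, we have $V_y(v)\le\psi(v)\le\max_{z+\tau K}\psi$. Each side of (4.2) says that both inequalities are equalities for some such $v$, which proves the claim.

Hence, for fixed $y$ and $\tau$, the cells $C_\psi-\tau F_\psi$ cover $\mathbb R^m$. Discard those with $C_\psi=\emptyset$. The remaining functions $\psi$ majorize and touch $V_y$, so distinct ones have distinct gradients. By (4.2), their cells intersect only within hyperplanes.

Let $c_\psi=m-\dim C_\psi$. Every function with positive weight in $\psi$ agrees with $\psi$ on $C_\psi$. The affine functions with this property form an affine space of dimension $c_\psi$. By Carathéodory's theorem, $\psi$ is a convex combination of at most $c_\psi+1$ functions from group $y$, and their minimum is at most $\psi$. Together with (4.2), this shows that
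$$
N(u)\le c_\psi+1\quad\text{on }B_{y,\psi}=\{u\in A\mid y_1(u)=y\}\cap(C_\psi-F_\psi).\tag{4.3}
$$
The sets $B_{y,\psi}$ cover $A$, and each is a countable union of compact sets.

*Step 2: expansion.* Set $B'_{y,\psi}=B_{y,\psi}-tF_\psi\subset A-tK$. Consider $z=u-td$ with $u\in B_{y,\psi}$ and $d\in F_\psi$. By convexity, $z\in C_\psi-(1+t)F_\psi$, and (4.2) gives $W_y^{1+t}(z)=W_y^1(u)$. Since $u+K\subset z+(1+t)K$, every other group satisfies $W_{y'}^{1+t}(z)\ge W_{y'}^1(u)$. It follows that $y_{1+t}(z)=y$. Consequently, sets $B'_{y,\psi}$ from different groups are disjoint, while those from the same group overlap in null sets.

Next we show that
$$
\operatorname{vol}B'_{y,\psi}\ge(1+t)^{c_\psi}\operatorname{vol}B_{y,\psi}.\tag{4.4}
$$
Let $\pi$ be the orthogonal projection onto the $c_\psi$-dimensional subspace normal to $C_\psi$, and write $\pi(C_\psi)=\{\xi_0\}$. For each $\xi\in\pi(B_{y,\psi})$, there is $d\in F_\psi$ with $\pi(d)=\xi_0-\xi$. Translation by $-td$ maps the slice of $B_{y,\psi}$ over $\xi$ into the slice of $B'_{y,\psi}$ over $\xi_0+(1+t)(\xi-\xi_0)$. Fubini's theorem and this dilation of the base give (4.4).

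Summing (4.4) over $(y,\psi)$ and using (4.3) proves (2.1) for polyhedral models.

*Step 3: general models.* Choose a countable dense subset of each $X_j$. For each entry $x$ of a chosen tuple, select a sequence of affine functions with infimum $f(\cdot,x)$, and label them by $x$. List all the labeled functions. Model $\nu$ uses the first $\nu$ of them, grouped by the first $n_1$ components of their labels. Its uncertainty set is a polytope $K^\nu\subset K$, where $K^\nu\to K$ in the Hausdorff distance. Denote its quantities by $p_j^\nu$, $p_\infty^\nu$, and $N^\nu$.

Each listed function majorizes $f(\cdot,x)$ for its label $x$, and $f$ is uniformly continuous on $(u+K)\times X$. Therefore,
$$
\liminf_\nu p_j^\nu(u)\ge p_j(u).
$$
For a chosen tuple $(x_1,\dots,x_j)$, the minimum of the functions in model $\nu$ with these labels decreases to $\min_if(\cdot,x_i)$. By Dini's theorem, the convergence is uniform on $u+K$. Density of the chosen tuples then gives
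$$
\limsup_\nu p_\infty^\nu(u)\le p_\infty(u).
$$
If $N^\nu(u)\le j$ for infinitely many $\nu$, these two inequalities imply $p_j(u)=p_\infty(u)$. Thus $N\le\liminf_\nu N^\nu$. The functions $N$ and $N^\nu$ are Borel measurable because the $p_j$ and $p_j^\nu$ are continuous. Fatou's lemma yields (2.1).

*Step 4: normal centers.* Let $\rho$ be the normal density. Apply (2.1) to $A=\{\rho\ge r\}$ and integrate over $r>0$. With $Q=-tK/\sigma$, this gives
$$
\mathbb E(1+t)^{N(u)-1}\le\int\max_{d\in K}\rho(z+td)\,dz=\mathbb E\exp\max_{d\in Q}\big(\langle Z,d\rangle-\tfrac12\|d\|_2^2\big).
$$
McMullen's inequality for the Wills functional [14], in the Gaussian form due to Vitale [20], states that the last expression is at most $\exp(\mathbb E\max_{d\in Q}\langle Z,d\rangle)$ for every nonempty compact convex $Q$. Here that bound equals $e^{t\omega}$. Since $1+t(N-1)\le(1+t)^{N-1}$, letting $t\searrow0$ gives the bound on the mean.

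*Step 5: sharpness.* Let $n_1=0$, $X=\{0,1\}^m$, $K=[-\delta,\delta]^m$, and $f(v,x)=\langle v,x-\zeta\rangle$. Here $\zeta\in(0,1)^m$ is chosen so that $1,\zeta_1,\dots,\zeta_m$ are linearly independent over $\mathbb Q$.

Suppose that $j$ plans attain $p_\infty(u)$. By the bilinear minimax theorem, some convex combination $\bar x$ of them minimizes $\langle u,x-\zeta\rangle+\delta\|x-\zeta\|_1$ over $[0,1]^m$. This forces $\bar x_k=\zeta_k$ whenever $|u_k|<\delta$. These numbers $\zeta_k$, together with $1$, lie in the rational span of the $j$ weights. Hence
$$
N(u)-1\ge L(u)=\#\{k\mid|u_k|<\delta\}.
$$
For $A=[-R,R]^m$ with $R\ge\delta$,
$$
\int_A(1+t)^{L(u)}\,du=(2R+2t\delta)^m=\operatorname{vol}(A-tK),
$$
so (2.1) holds with equality.

For a normal center with mean zero, $L(u)$ is binomial with $m$ trials and success probability $\operatorname{prob}\{|Z_1|<\delta/\sigma\}$. Let $m\to\infty$ while $\omega=m\sqrt{2/\pi}\,\delta/\sigma$ stays fixed. Then $\mathbb EL(u)\to\omega$ and $\mathbb E(1+t)^{L(u)}\to e^{t\omega}$. ∎

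**Proof of Corollary 2.5.** In (i), the overlap is $\operatorname{vol}U(\bar u,R-\delta)/\operatorname{vol}U(\bar u,R)=(1-\delta/R)^m$.

For (ii), apply Theorem 2.4 with $n_1=0$ to the finite linear models in Theorem 2.3. Each satisfies $\operatorname{prob}\{u\notin E\}\le\mathbb EN(u)-1\le\omega$. Theorem 2.3 then gives $\Omega(\rho)\ge1-\omega$, and Theorem 2.2 applies.

For (iii), let $b(u,\delta)$ be the indicator of the open set of pairs that are not exact. If $u$ is uniform on $U(0,R)$ with $R>1$, then (i) gives $\mathbb E\,b(u,\delta)\le m\delta/R$ for $\delta\le1$. By Tonelli's theorem, $\int_0^1\delta^{-\gamma}b(u,\delta)\,d\delta<\infty$ for almost every $u\in U(0,R)$. For such $u$,
$$
\int_0^rb(u,\delta)\,d\delta\le r^\gamma\int_0^r\delta^{-\gamma}b(u,\delta)\,d\delta=o(r^\gamma).
$$
Since $R$ is arbitrary, the claim follows. ∎

**Proof of Corollary 3.1.** Use the penalties $f_k(v^k,x)=\nu\max\{0,\langle v^k,a_k(x)\rangle-b_k(x)\}$ for $\nu=1,2,\dots$. The resulting robust minimum values are
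$$
\min_{x\in X}f_0(x)+\nu\sum_{k=1}^s\max\big\{0,\langle u^k,a_k(x)\rangle+\delta\|a_k(x)\|^*_{(k)}-b_k(x)\big\}.
$$
They increase to $\hat p(u)$ by compactness of $X$. The corresponding nominal minimum values never exceed $\hat V$. Thus $\hat p(u)\le\sup_{u+K}\hat V$ whenever $u$ is exact for infinitely many $\nu$. By Theorem 2.2 and the reverse Fatou lemma, this event has probability at least $\Omega(\rho)$. The opposite inequality always holds. ∎

**Proof of Corollary 3.2.** Let $\Delta=(1+1/\lambda)^2\delta$. Consider the auxiliary model with radius $\Delta$ and objective function $f(v,x)-(\Delta-\delta)\|a(x)\|_2$. Its robust objective function is again $G$. By Corollary 2.5(ii), with the asserted probability it has a design scenario $u+\Delta e^\star$, where $\|e^\star\|_2\le1$. This implies
$$
G(x)-p(u,\delta)\ge\Delta\big(\|a(x)\|_2-\langle e^\star,a(x)\rangle\big)\quad\text{for all }x\in X.\tag{4.5}
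$$
Evaluating (4.5) at a minimizer of $G$ shows that $\|e^\star\|_2=1$.

Put
$$
e_j=\frac{a(x_j)}{\|a(x_j)\|_2},\qquad \gamma_j=\frac{G(x_j)-V(v_j)}{\delta\|a(x_j)\|_2}.
$$
Then $\gamma_0=1$, and $\gamma_j=\frac12\|e_j-e_{j-1}\|_2^2$ for $j\ge1$. Since $V(v_j)\le p(u,\delta)$, (4.5) gives $\frac12\Delta\|e_j-e^\star\|_2^2\le\delta\gamma_j$ for all $j\ge0$. By the triangle inequality,
$$
\sqrt{\gamma_j}\le\frac{\lambda}{1+\lambda}\big(\sqrt{\gamma_j}+\sqrt{\gamma_{j-1}}\big).
$$
Hence $\gamma_j\le\lambda^2\gamma_{j-1}$, and the assertion follows by induction. ∎
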